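# INFINITE ARMS BANDIT: OPTIMALITY WITHOUT INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

> Berry et al. (1997) and Bonald and Proutière (2013) showed that with infinitely many Bernoulli arms and a uniform prior, the smallest regret in $n$ trials is asymptotically $\sqrt{2n}$. Chan and Hu (2018) showed that optimality does not require knowledge of the reward distributions. These results take the rewards of an arm to be i.i.d. We remove this assumption, put no mixing or martingale condition in its place, and determine the minimax regret. For the uniform prior and a geometric number of trials with mean $n$, it is asymptotically $\sqrt{3n}$ when the rewards are stationary, and $\sqrt{(n\log n)/2}$ when their dependence is arbitrary. The same lower bounds hold for a fixed number of trials, where they are attained within a factor of two. We also treat general priors. If the best mean reward is below one, the two rates become $n^{2/3}$ and $n\log\log n/\log n$. The optimal algorithms use no confidence bounds, and a version that does not know the prior has sublinear regret for every prior under arbitrary dependence.

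## 1. Introduction

In the infinite arms bandit problem of Berry, Chen, Zame, Heath and Shepp (1997), a player can at any trial take up a new arm, whose mean is drawn from a prior. For Bernoulli rewards and the uniform prior they obtained the asymptotic regret lower bound $\sqrt{2n}$, and Bonald and Proutière (2013) showed that its constant is sharp. Wang, Audibert and Munos (2008) obtained regret rates for bounded rewards. Chan and Hu (2018) attained the sharp constant for a wide class of reward distributions with their confidence bound target (CBT) algorithm, which is not told these distributions.

Their result raises the question of how much needs to be assumed about the rewards at all. The main remaining assumption is that the rewards of an arm are i.i.d. It is doubtful in applications such as the network latencies studied by Chan and Hu, which they permute at random before running their algorithm.

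Dependent rewards have mostly been studied with finitely many arms. Regret bounds there rely on Markov structure (Anantharam, Varaiya and Walrand, 1987), mixing coefficients (Grünewälder and Khaleghi, 2019) or discrepancy measures (Cortes et al., 2017). Tarrès and Vandekerkhove (2012) proved convergence to the better of two arms under ergodic conditions. With infinitely many arms, Kim, Vojnović and Yun (2022) and Suk and Kim (2025) allowed the means to drift. Their bounds depend on the amount of drift or the number of shifts.

We impose no condition of this kind. The mean of an arm then cannot be estimated, since all its rewards might equal a single Bernoulli variable. We show that the infinite arms problem nevertheless has a sharp solution.

Table 1 summarizes the results. In it $\mu_*$ is the smallest possible mean loss, the prior mass within $x$ of $\mu_*$ is of order $x^\beta$, and $C$ and $C'$ are explicit constants.

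**Table 1.** Asymptotic minimax regret. The last two rows are new. Their constants for $\mu_*=0$ are exact for a geometric horizon, and within a factor of two for a fixed horizon.

| Losses of an arm | $\mu_*=0$ | $\mu_*>0$ |
|---|---|---|
| i.i.d. Bernoulli | $Cn^{\frac{\beta}{\beta+1}}$ | at most $n^{\max(\frac12,\frac{\beta}{\beta+1})}$, up to logarithms |
| stationary | $(1+\frac\beta2)^{\frac1{\beta+1}}Cn^{\frac{\beta}{\beta+1}}$ | of order $n^{\frac{\beta+1}{\beta+2}}$ |
| arbitrarily dependent | $C'(n\log n)^{\frac{\beta}{\beta+1}}$ | $\beta\mu_*\,n\log\log n/\log n$ |

The stationary row is a special case of a result that needs no tail regularity of the prior. CBT does not attain it: its worst-case regret over stationary rewards is too large by an unbounded factor.

Section 2 sets up the problem and Section 3 recalls the i.i.d. results. Section 4 describes two algorithms. Section 5 states the lower bounds and the matching upper bounds. Section 6 treats unknown priors and dependence between arms. The proofs are in Section 7.

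## 2. Problem set-up

Let $X_{kt}\in[0,1]$ be the loss, that is one minus the reward, on the $t$th play of arm $k$. The vectors $(\mu_k,X_{k1},X_{k2},\ldots)$, $k\ge1$, are independent copies of a vector $(\mu,X_1,X_2,\ldots)$, whose law $F$ we call the *model*. The prior $G$ is the distribution of $\mu$, and $\mu_*$ is the left endpoint of its support. We write $G(x)=P(\mu\le x)$. For a given prior we consider two classes of models.

- The class $\mathcal A$ consists of all models with $E(X_t\mid\mu)=\mu$ for every $t$.
- The class $\mathcal S$ consists of the models in $\mathcal A$ for which $(X_t)$ is strictly stationary given $\mu$.

At each trial an algorithm chooses an arm, new or old, using the losses it has seen and independent randomization. The number of trials $N$ has mean $n\ge2$. Under the *fixed horizon*, $N=n$. Under the *geometric horizon*, $N$ is independent of everything else, is not announced, and satisfies $P(N\ge m)=(1-1/n)^{m-1}$. The latter is the classical discounted criterion. In both cases we write $\pi_m=P(N\ge m)$.

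If arm $k$ is played $n_k$ times, the regret is
$$R_n=E\Big(\sum_{k}\sum_{t=1}^{n_k}X_{kt}\Big)-n\mu_* .$$
The minimax regret $R_n(\mathcal C)$ of a class $\mathcal C$ is the infimum over algorithms of $\sup_{F\in\mathcal C}R_n$.

We use the following conditions on the prior. The second implies the first.

(A0) $G$ has no atom at $\mu_*$.

(A1) $G$ has a density $g$, and $g(\mu_*+x)\sim\alpha x^{\beta-1}$ as $x\downarrow0$, for some $\alpha,\beta>0$.

## 3. Preliminary background

We write $a\wedge b=\min(a,b)$, $a^+=\max(a,0)$, $S_t=X_1+\cdots+X_t$ and $\bar X_t=S_t/t$.

Suppose that (A1) holds with $\mu_*=0$, and that the losses are i.i.d. Bernoulli given $\mu$. For the fixed horizon, Bonald and Proutière showed that the smallest regret is asymptotically $n\zeta_n$, where
$$\zeta_n=Cn^{-\frac1{\beta+1}},\qquad C=\Big(\frac{\beta(\beta+1)}{\alpha}\Big)^{\frac1{\beta+1}}. \tag{3.1}$$
The same is true for the geometric horizon, as we check in Section 7.4. The value $\zeta_n$ is characterized by $nE(\zeta_n-\mu)^+\to1$. This equates the expected saving from a new arm with the cost of trying it, which is one failure.

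CBT plays an arm until
$$\max\big(\bar X_t/b_n,\ \bar X_t-c_n\hat\sigma_t/\sqrt t\big)>\zeta_n, \tag{3.2}$$
and then takes a new one. Here $\hat\sigma_t^2=t^{-1}\sum_{u\le t}(X_u-\bar X_t)^2$, and $b_n,c_n\to\infty$ more slowly than any power of $n$. Chan and Hu proved that CBT has $R_n\sim n\zeta_n$, and extended this to non-Bernoulli losses by adjusting $C$.

For i.i.d. losses with $\mu_*>0$, Wang, Audibert and Munos obtained the upper bound shown in Table 1.

## 4. Proposed methodology

Like CBT, our algorithms have a target $\zeta>0$, play arms $1,2,\ldots$ in turn, and never return to a discarded arm. It is therefore enough to specify the number of plays $\tau$ after which an arm is discarded.

**Sample mean target (SMT).** Discard the arm at
$$\tau=\inf\{t\ge1:\ S_t>\zeta t\}.$$

**Harmonic target (HT).** Draw an independent threshold $W$ for the arm, with $P(W>x)=\phi(x)$. Discard the arm at
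$$\tau=\inf\{t\ge1:\ V_t\ge W\},\qquad V_t=\sum_{u=1}^t\frac{X_u}{\eta+\zeta u}.$$

The threshold is either *exponential*, $\phi(x)=e^{-x}$, or *uniform*, $\phi(x)=(1-x/2)^+$. Except in Section 6 we take $\eta=1/\log\log n$, for $n$ large.

Neither algorithm tries to learn $\mu$. Each has two properties that hold without independence.

First, an arm loses at most about one unit more than $\zeta$ per play, whatever its loss sequence. For SMT this is immediate. For HT it holds on average over $W$.

Second, an arm with small mean has a fair chance of being kept to the end. For SMT this follows from the maximal ergodic theorem. For HT it follows from Jensen's inequality, because $V_t$ is linear in the losses.

Non-recalling policies were studied by Herschkorn, Peköz and Ross (1996), and SMT is the rule (3.2) with $b_n=1$. The event that a sample mean never crosses a level also underlies the analysis of greedy algorithms for i.i.d. rewards by Bayati, Hamidi, Johari and Khosravi (2020). The harmonic weights in HT resemble the correction for arbitrary dependence of Benjamini and Yekutieli (2001). Its random threshold plays a role similar to gradual selling in one-way trading (El-Yaniv, Fiat, Karp and Turpin, 2001).

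## 5. Optimality

### 5.1 Regret lower bounds

For stationary losses the relevant function is
$$w(\zeta)=\zeta^{-1}E\big[\{(\zeta-\mu)^+\}^2\big].$$
It is convex, tends to 0 as $\zeta\downarrow\mu_*$, and is strictly increasing and unbounded on $(\mu_*,\infty)$. Define $\xi_n$ by
$$nw(\xi_n)=1. \tag{5.1}$$

To see why $w$ appears, let an arm with $\mu<\zeta$ alternate between lossless spells and spells with loss rate just above $\zeta$, as in the channel of Gilbert (1960). During a bad spell it can be hidden among far more numerous arms that stay at that rate. It is then useful only if it is first met in a lossless spell. This has probability about $1-\mu/\zeta$, and the resulting saving is $n(\zeta-\mu)$.

Under (A0), let $\lambda=E(1-\mu_*/\mu)$. Thus $0<\lambda\le1$, and $\lambda=1$ when $\mu_*=0$.

For arbitrary dependence, under (A1), let
$$\kappa_\beta=\begin{cases}\Gamma(\beta),&\beta\ge1,\\ 2^\beta/\{\beta(\beta+1)\},&\beta<1,\end{cases}$$
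and define $\chi_n$ and $\Delta_n$ by
$$\alpha\kappa_\beta\, n\chi_n^{\beta+1}=\Big(\frac{\beta}{\beta+1}\log n\Big)^{\beta},\qquad \Delta_n=\beta\mu_*\frac{\log\log n}{\log n}. \tag{5.2}$$

**Theorem 1.** *Consider either horizon. In each case below there are models $F_n$, with losses in $\{0,1\}$, under which every algorithm obeys the stated bound, even if it knows $F_n$.*

*(a) Under (A0), with $F_n\in\mathcal S$: $\;R_n\ge[\lambda+o(1)]\,n(\xi_n-\mu_*)$.*

*(b) Under (A1) and $\mu_*=0$, with $F_n\in\mathcal A$: $\;R_n\ge[1+o(1)]\,n\chi_n$.*

*(c) Under (A1) and $\mu_*>0$, with $F_n\in\mathcal A$: $\;R_n\ge[1+o(1)]\,n\Delta_n$.*

*In (a) the losses can be taken to form, given $\mu$, an ergodic hidden Markov chain with at most two states.*

### 5.2 Optimality of SMT and HT

Let $c_0=1$ for the geometric horizon and $c_0=2$ for the fixed horizon.

**Theorem 2.** *(a) For every prior, every $n$ and every $F\in\mathcal S$, SMT with target $\xi_n$ has*
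$$R_n\le c_0\,n(\xi_n-\mu_*).$$

*(b) Assume (A1) and $\mu_*=0$. Consider HT with target $\chi_n$, using exponential thresholds if $\beta\ge1$ and uniform thresholds if $\beta<1$. Uniformly over $F\in\mathcal A$,*
$$R_n\le[c_0+o(1)]\,n\chi_n.$$

*(c) Assume (A1) and $\mu_*>0$, and let $\epsilon>0$. Consider HT with target $\mu_*+(1+\epsilon)\Delta_n$ and exponential thresholds. For either horizon, uniformly over $F\in\mathcal A$,*
$$R_n\le[1+\epsilon+o(1)]\,n\Delta_n.$$

For the geometric horizon and $\mu_*=0$, the two theorems give
$$R_n(\mathcal S)\sim n\xi_n\ \text{ under (A0)},\qquad R_n(\mathcal A)\sim n\chi_n\ \text{ under (A1)}.$$
For $\mu_*>0$ they give $R_n(\mathcal A)\sim n\Delta_n$ under (A1), for both horizons.

Two gaps in the constants remain. For the fixed horizon with $\mu_*=0$ the bounds differ by a factor of two. For stationary losses with $\mu_*>0$ they differ by the factor $c_0/\lambda$.

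**Example 1.** Let $G$ be uniform on $(0,1)$. Then $w(\zeta)=\zeta^2/3$ for $\zeta\le1$. For the geometric horizon and every $n\ge3$, discarding an arm as soon as its average loss exceeds $\sqrt{3/n}$ gives regret at most $\sqrt{3n}$ under all stationary models. Moreover
$$R_n(\mathcal S)\sim\sqrt{3n},\qquad R_n(\mathcal A)\sim\sqrt{\tfrac12n\log n}.$$

**Example 2.** Under (A1), as $x\downarrow 0$,
$$E[\{(\mu_*+x-\mu)^+\}^2]\sim\frac{2\alpha x^{\beta+2}}{\beta(\beta+1)(\beta+2)}.$$
If $\mu_*=0$, then $\xi_n/\zeta_n\to(1+\beta/2)^{1/(\beta+1)}$. This price of stationary dependence is 1.22, 1.26 and 1.26 for $\beta=1$, 2 and 3.

If $\mu_*>0$, then $\xi_n-\mu_*$ is of order $n^{-1/(\beta+2)}$. For $G$ uniform on $(\frac12,1)$, for instance, $R_n(\mathcal S)$ is of order $n^{2/3}$, and $R_n(\mathcal A)\sim n\log\log n/(2\log n)$.

**Example 3.** Assume (A1), $\mu_*=0$ and the fixed horizon. Then CBT has
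$$\sup_{F\in\mathcal S}R_n/(n\zeta_n)\to\infty.$$
The reason is that a positive fraction of the arms may imitate an arm with mean a few times $\zeta_n$, and CBT waits for statistical significance before rejecting each of them. The details are in Section 7.4.

## 6. Methodology for unknown priors

For an unknown prior, Chan and Hu proposed a target that grows with the accumulated loss. In their idealized version of it, for Bernoulli losses, the target after $k$ arms is $k/n$. We borrow this schedule.

**Empirical SMT and HT.** Given a scale $M$, use the target $k/M$ for arm $k$. In HT take $\eta=1$ and exponential thresholds.

The growing target has a second benefit: it also removes the need for independence between the losses of different arms.

**Theorem 3.** *Consider the fixed horizon.*

*(a) Assume (A1) and $\mu_*=0$, and take $M=n$. Suppose only that the $\mu_k$ are i.i.d. with distribution $G$, and that $E(X_{kt}\mid\mu_1,\mu_2,\ldots)=\mu_k$ for all $k$ and $t$. Then empirical HT has*
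$$R_n=O\big((n\log n)^{\beta/(\beta+1)}\big).$$
*If in addition the losses of each arm are stationary given $\mu_1,\mu_2,\ldots$, then empirical SMT has $R_n=O(n^{\beta/(\beta+1)})$. The implied constants depend only on $G$.*

*(b) For every prior, empirical HT with $M=n/\log n$ has $\sup_{F\in\mathcal A}R_n=o(n)$.*

By Theorem 1 the rates in (a) cannot be improved, even with a known prior and independent arms.

## 7. Supplementary materials

### 7.1 Proof of Theorem 1

In this subsection the losses are 0 or 1, (A0) holds, and $\zeta>\mu_*$ tends to $\mu_*$ as $n\to\infty$. We first reduce the problem to a single arm. This is the calibration idea behind the Gittins index; see Gittins (1989) and Banks and Sundaram (1992).

A *plan* is a sequence of functions $q_t(x)$ of $x\in\{0,1\}^{\mathbb N}$, with $q_t$ depending only on $x_1,\ldots,x_{t-1}$, such that
$$1=q_1\ge q_2\ge\cdots\ge0,\qquad \sum_{t\ge s}q_t\le nq_s\ \text{ for all }s. \tag{7.1}$$
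By induction on $s$,
$$\sum_{t\ge s}q_t\le n(1-1/n)^{s-1}. \tag{7.2}$$
The *surplus* of the plan is $Z(q,x)=\sum_t q_t(x)(\zeta-x_t)$. It is at most $n\zeta$. We write $q_j^0$ for the value of $q_j$ on the zero sequence. All error terms below are uniform over plans.

**Lemma 1.** *(i) If $E_FZ(q,X)\le0$ for all plans, then under $F$ every algorithm has $R_n\ge n(\zeta-\mu_*)$.*

*(ii) Suppose there is $c>0$ such that each plan has $E_FZ(q,X)\le-c$ for some $F\in\mathcal A$. Then a single $F\in\mathcal A$ satisfies the hypothesis of (i).*

*Proof.* (i) Let the algorithm run forever. Put $\omega_{kt}=\pi_m$ if the $t$th play of arm $k$ occurs at trial $m$, and $\omega_{kt}=0$ if it never occurs. Since $\sum_{k,t}\omega_{kt}=n$,
$$n(\zeta-\mu_*)-R_n=\sum_kE\sum_t\omega_{kt}(\zeta-X_{kt}).$$
Condition on the randomization and on all arms other than $k$. Then $\omega_{kt}$ is a function of $X_{k1},\ldots,X_{k,t-1}$ and is nonincreasing in $t$. Both horizons satisfy $\sum_{m\ge j}\pi_m\le n\pi_j$. Hence $(\omega_{kt})_t$ is a nonnegative constant times a plan, and the $k$th term is nonpositive.

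(ii) The plans form a compact convex set in the product topology, and the models form a convex set. The function $E_FZ(q,X)$ is affine in each argument, and continuous in $q$ by (7.2). Under these conditions the minimax theorem of Fan (1953) gives $\inf_F\max_q=\max_q\inf_F\le-c$. ∎

Fix an interval $B=[a_1,a_2]\subset(\mu_*,1)$ with $G(B)>0$, and let $\delta_0=\min\{1-a_2,(a_1-\mu_*)/2\}$. In our models the arms with $\mu\ge\zeta$ have i.i.d. Bernoulli$(\mu)$ losses, except when we *plant* a sequence $(y_t)$ in $[0,1]$ with weight $\delta\le\delta_0$. This means that an arm with $\mu\in B$ has

- independent Bernoulli$(y_t)$ losses with probability $\delta$, in which case we call it *planted*;
- independent Bernoulli$\big((\mu-\delta y_t)/(1-\delta)\big)$ losses otherwise.

For large $n$ the latter parameters lie in $[\zeta,1]$. Planting preserves $E(X_t\mid\mu)=\mu$, and it preserves stationarity if $y_t$ is constant.

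We call an arm *ordinary* if $\mu\ge\zeta$ and it is not planted. The ordinary arms always make a nonpositive contribution to $E_FZ(q,X)$.

**Lemma 2.** *Suppose that nothing is planted, or that a constant sequence is planted with weight tending to 0. Suppose that for some $c\in(0,1)$ and every fixed $j$, the arms that are not ordinary contribute at most $c\lambda q_j^0+o(1)$ to $E_FZ(q,X)$. Then $E_FZ(q,X)\le-c'$ for large $n$, where $c'>0$ does not depend on $q$ or $n$.*

*Proof.* For i.i.d. Bernoulli$(\mu')$ losses with $\mu'\ge\zeta$,
$$EZ(q,X)=-(\mu'-\zeta)\sum_tEq_t\le-q_j^0(\mu'-\zeta)\sum_{t=1}^j(1-\mu')^{t-1}.$$
Let $\lambda_j=E[(\mu-\mu_*)\sum_{t=1}^j(1-\mu)^{t-1}]$, so that $0<\lambda_1\le\lambda_j\uparrow\lambda$. Apply the inequality with 1 and with $j$. By bounded convergence the ordinary arms contribute at most $-\max(\lambda_1,\lambda_jq_j^0)+o(1)$.

Choose $j$ with $\lambda_j>c\lambda$. The total is then at most $-(1-c\lambda/\lambda_j)\lambda_1+o(1)$. ∎

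In each part below we fix $0<\epsilon<1$ and prove the bound with an extra factor $1-\epsilon$, for all large $n$. This suffices.

**Proof of Theorem 1(a).** Let
$$d=\lambda(\xi_n-\mu_*),\qquad z=\mu_*+d,\qquad\zeta=z-\epsilon d.$$
Since $\xi_n\to\mu_*$, we have $G(z)\to0$. Convexity of $w$ gives $nw(z)\le\lambda$. By (5.1), $n(\xi_n-\mu_*)^2\ge\xi_n\ge z$, so $nd/z\to\infty$.

For an arm with $\mu<\zeta$, put
$$\theta=1-\mu/z,\qquad \rho=2/(\epsilon n),\qquad r=\rho/\theta.$$
Since $\theta\ge\epsilon d/z$, we have $r\to0$ uniformly in $\mu$. Let $I_1$ be Bernoulli$(\theta)$. Let $I_{t+1}$ be a fresh Bernoulli$(\theta)$ variable with probability $r$, and equal to $I_t$ otherwise. Set $X_t=(1-I_t)X_t'$, where the $X_t'$ are i.i.d. Bernoulli$(z)$ and independent of $(I_t)$. This sequence is stationary with mean $\mu$.

We also plant the constant sequence $z$ with weight $\delta=2G(z)/\{\epsilon^2G(B)\}\to0$.

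Fix $\mu<\zeta$, and let $\mathcal F_t$ be generated by $I_1,\ldots,I_t$ and $X_1,\ldots,X_{t-1}$. Then
$$E(\zeta-X_t\mid\mathcal F_t)=\zeta-\mu+z(I_t-\theta)=\zeta-\mu+\frac zr E(I_t-I_{t+1}\mid\mathcal F_t).$$
For any finite stopping time $\sigma$, summation by parts gives $\sum_{t\ge\sigma}q_t(I_t-I_{t+1})\le q_\sigma$. Also $z/r=\epsilon n(z-\mu)/2$ and $\zeta-\mu\le(1-\epsilon)(z-\mu)$. Hence by (7.1),
$$E\Big[\sum_{t\ge\sigma}q_t(\zeta-X_t)\,\Big|\,I_1\Big]\le(1-\tfrac\epsilon2)\,n(z-\mu)\,E(q_\sigma\mid I_1). \tag{7.3}$$

If $I_1=1$, take $\sigma=j$. The earlier terms of the surplus sum to at most $j$, and $E(q_j\mid I_1=1)\le q_j^0+jr$.

If $I_1=0$, take $\sigma=\inf\{t:I_t=1\}$. The earlier terms have nonpositive expectation because $z>\zeta$. For $t\ge2$ we have $P(\sigma=t)\le r\theta=\rho$, and given $\sigma=t$ the first $t-1$ losses are i.i.d. Bernoulli$(z)$. Thus $E(q_\sigma;I_1=0)\le\rho Q$, where $Q=\sum_tEq_t(X')$.

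Combining the two cases with (7.3),
$$E[Z(q,X)\mid\mu]\le j+(1-\tfrac\epsilon2)\,n(z-\mu)\,[\theta(q_j^0+jr)+\rho Q].$$
Integrating over $\mu<\zeta$, these arms contribute at most
$$(1-\tfrac\epsilon2)\lambda q_j^0+\tfrac2\epsilon\,d\,G(z)\,Q+o(1).$$
The planted arms contribute $-\delta G(B)\,\epsilon dQ$, which cancels the middle term. Lemmas 2 and 1(i) give $R_n\ge(1-\epsilon)nd$.

To obtain ergodicity, let an arm with $\mu\in B$ redraw whether it is planted with probability $n^{-3}$ after each play. By coupling, this changes the regret of any algorithm by at most $n^{-3}\sum_m m\pi_m\le1/n$. The change is negligible because (5.1) gives $n(\xi_n-\mu_*)\ge1$. ∎

For part (b) we give each good arm a few runs of failures at widely separated times. The next lemma chooses their sizes. A *list* $y$ is a finite, possibly empty, sequence of positive numbers. Its sum is $|y|$, and $(y,u)$ is the list with $u$ appended.

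**Lemma 3.** *There are random lists $Y_p$, $p>0$, with lengths $J_p$, such that*
$$E|Y_p|=p,\qquad |Y_p|\le\max(p,2),\qquad E2^{J_p}=O(1+p^\beta),$$
*and the following holds. Let $H\ge2$, $m\ge1$ and $\gamma\ge0$. Let $f$ be a measurable $[0,1]$-valued function on the lists of length at most $m$ and sum at most $H$, such that*
$$\int_0^{H-|y|}f(y,u)\,du\le f(y)+\gamma \tag{7.4}$$
*whenever $y$ has length less than $m$. Then*
$$\int_0^HE[f(Y_p);J_p\le m]\,p^{\beta-1}dp\le\kappa_\beta f(\emptyset)+O(\gamma H^\beta). \tag{7.5}$$

*Proof.* Suppose first that $\beta<1$. For $p\ge2$ let $Y_p=(p)$. For $p<2$ let $u=2(p/2)^{(\beta+1)/2}\in[p,2]$, and let $Y_p$ be $(u)$ with probability $p/u$ and empty otherwise.

With $c=2^\beta/(\beta+1)$, we have $(p/u)p^{\beta-1}dp=c\,du$ for $p<2$, and $p^{\beta-1}\le c$ for $p\ge2$. The left side of (7.5) is therefore at most
$$(2^\beta/\beta-2c)f(\emptyset)+c\int_0^Hf(u)\,du\le\kappa_\beta f(\emptyset)+c\gamma.$$

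Now suppose that $\beta\ge1$. Let $\psi(p)=\int_0^\infty e^{-x}(p+x)^{\beta-1}dx$. Then $\psi(0)=\Gamma(\beta)$ and $\psi'(p)=\psi(p)-p^{\beta-1}\ge0$, so $\nu=\psi'/\psi$ takes values in $[0,1]$.

Cut $[0,p]$ at the points of a Poisson process with intensity $\nu$, and let $Y_p$ list the lengths of the pieces in order. Then $E2^{J_p}=2\psi(p)/\psi(0)$. The cut points $p_1<\cdots<p_{i-1}$ have density $\{\psi(0)/\psi(p)\}\prod_{l<i}\nu(p_l)$.

Since $p^{\beta-1}=\psi(p)\{1-\nu(p)\}$, the left side of (7.5) equals
$$\psi(0)\sum_{i=1}^m\int f(y)\{1-\nu(p_i)\}\prod_{l<i}\nu(p_l)\,dy.$$
Here the $i$th integral is over lists of length $i$ with $|y|\le H$, and $p_l=y_1+\cdots+y_l$. Let $L_i=\int f(y)\prod_{l\le i}\nu(p_l)\,dy$ and $L_0=f(\emptyset)$. By (7.4) the $i$th integral is at most
$$L_{i-1}-L_i+\frac{\gamma}{(i-1)!}\Big(\int_0^H\nu\Big)^{i-1}.$$
Summing gives the bound $\psi(0)f(\emptyset)+\gamma\psi(H)$. ∎

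**Proof of Theorem 1(b).** Let $\zeta=(1-\epsilon)\chi_n$ and $\ell=\log n$. Then $n\zeta G(\zeta)=O(\ell^\beta)$. By Lemma 1(ii) we may choose the model after seeing the plan $q$.

Suppose some $x$ has $Z(q,x)<-\ell^{\beta+1}$. Plant $x$ with weight $\delta_0$, and give the arms with $\mu<\zeta$ i.i.d. Bernoulli losses. Then
$$E_FZ(q,X)\le n\zeta G(\zeta)-\delta_0G(B)\ell^{\beta+1}\to-\infty.$$
We may therefore assume that
$$Z(q,x)\ge-\ell^{\beta+1}\quad\text{for all }x. \tag{7.6}$$

*Runs of failures.* Let $m=\lceil\ell^{1/3}\rceil$ and $A=2^m$. Thus $A$ grows faster than every power of $\ell$, while $A^{m+1}=n^{o(1)}$. Let $\log T$ be uniform on the interval $[\log(1/\zeta),\,\log(nA^{-m-1})]$, whose length $H$ satisfies $H\sim\beta\ell/(\beta+1)$. Put $t_i=TA^i$. Then $\zeta t_1\ge A$, $t_m\le n/A$, and $\zeta H\le1$ for large $n$.

For a list $y$ of length $i\le m$ with $|y|\le H$, let $x^y$ be the indicator of the integers in $\bigcup_{l=1}^i(t_l,\,t_l(1+\zeta y_l)]$, and put
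$$f_T(y)=q_{\lfloor2t_i\rfloor+1}(x^y).$$
By (7.1),
$$Z(q,x^y)\le\zeta\{2t_i+nf_T(y)\}\le n\zeta\{f_T(y)+2/A\}. \tag{7.7}$$

*Verification of (7.4).* Let $y$ have length $i-1<m$. Let $x'$ agree with $x^y$ at times $s\le t_i$ and equal 1 afterwards. By (7.6),
$$(1-\zeta)\sum_{s>t_i}q_s(x')\le\ell^{\beta+1}+\zeta\{2t_{i-1}+t_if_T(y)\}.$$
The sequence $x^{(y,u)}$ agrees with $x'$ up to time $t_i(1+\zeta u)\le2t_i$. Hence $f_T(y,u)\le q_{\lfloor t_i(1+\zeta u)\rfloor+1}(x')$, and
$$\int_0^{H-|y|}f_T(y,u)\,du\le\frac1{\zeta t_i}\sum_{s>t_i}q_s(x')\le f_T(y)+\gamma,$$
where $\gamma=O(\ell^{\beta+1}/A)$.

*The model.* Nothing is planted. For $\mu<\zeta$ let $p=\mu H/\zeta$, and draw $Y_p$ independently of $T$. Let $X^*=x^{Y_p}$ if $J_p\le m$, and let $X^*$ be the zero sequence otherwise.

Given $Y_p=y$, the $l$th run covers a given time $s$ with probability at most $\log(1+\zeta y_l)/H$. Therefore $EX_s^*\le\zeta p/H=\mu$. With probability $1-\zeta$ let $X=X^*$. Otherwise let the $X_s$ be independent Bernoulli variables with means $\{\mu-(1-\zeta)EX_s^*\}/\zeta\in[0,1]$. Then $E(X_s\mid\mu)=\mu$ for all $s$.

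By (7.7),
$$E[Z(q,X)\mid\mu]\le n\zeta\big\{E[f_T(Y_p);J_p\le m]+P(J_p>m)+2/A+\zeta\big\}.$$
The last three terms in braces are $O(\ell^\beta/A)$, so they contribute $o(1)$ after integration over $\mu<\zeta$. For the first term we use (A1), Lemma 3 and the inequality $f_T(\emptyset)\le q_j^0$, which holds for fixed $j$ and large $n$. Its contribution is at most
$$[1+o(1)]\,\alpha n\zeta(\zeta/H)^\beta\,[\kappa_\beta q_j^0+o(1)]=(1-\epsilon)^{\beta+1}q_j^0+o(1),$$
by (5.2). Since $\lambda=1$, Lemmas 2 and 1 complete the proof. ∎

**Proof of Theorem 1(c).** Let $d=(1-\epsilon)\Delta_n$ and $\zeta=\mu_*+d$. We construct a loss process on which no plan has expected surplus above 2. We then condition it on an event that lowers its mean.

*The process.* Let $U,U_1,U_2,\ldots$ be i.i.d. with $P(U>u)=(1-u)^{(1-\zeta)/\zeta}$ on $[0,1]$. Then $EU=\zeta$ and
$$E(U-u\mid U>u)=\zeta(1-u),\quad \sigma^2:=\operatorname{Var}U=\frac{\zeta^2(1-\zeta)}{1+\zeta},\quad E[U(1-U)]=\frac{\sigma^2}\zeta. \tag{7.8}$$
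Since $0<\mu_*<1$, the variance $\sigma^2$ has a positive limit. Let
$$h=2\zeta d/\sigma^2,\qquad m=1+\lceil h^{-1}\log(2n\log n)\rceil.$$
Let $\Theta$ be uniform on $(0,1)$ and independent of the $U_i$. Put $t_i=e^{h(i-\Theta)}$, so that $t_0\le1$ and $t_m\ge2n\log n$. For real $u>0$ let $I(u)$ be the indicator of
$$\bigcup_{i=1}^m\big(t_{i-1},\ t_{i-1}+U_i(t_i-t_{i-1})\big],$$
and let $\bar I_s=\int_{s-1}^sI(u)\,du$. Given $\Theta$ and the $U_i$, let the $X_s$ be independent Bernoulli variables with means $\bar I_s+c_s(1-\bar I_s)$. The constants $c_s\in[0,1]$ are chosen below.

We claim that for every plan and every choice of the $c_s$,
$$EZ(q,X)\le2. \tag{7.9}$$
Let $e_s$ be the integral of $\zeta-I$ over $(s-1,s]\cap(t_0,t_m]$. The integral of $\zeta-I$ over each block $(t_{i-1},t_i]$ has mean zero given $\Theta$, so $E\sum_se_s=0$.

Condition on $\Theta$, on $I$ up to time $s$, and on $X_1,\ldots,X_s$. The integral over the rest of the current block has conditional mean zero if its run of ones has not ended, by (7.8), and is nonnegative otherwise. So $\sum_{t>s}e_t$ has nonnegative conditional mean. Since
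$$\sum_sq_se_s=\sum_se_s-\sum_s(q_s-q_{s+1})\sum_{t>s}e_t,$$
we get $E\sum_sq_se_s\le0$.

Now $EZ(q,X)\le E\sum_sq_s(\zeta-\bar I_s)$. The omitted interval $(0,t_0]$ adds at most 1 to this sum, and so does $(t_m,\infty)$, by (7.2). This proves (7.9).

*Conditioning.* Let
$$Y_i=h^{-1}\log\{1+(e^h-1)U_i\}\in[0,1],\qquad \mathcal E=\{Y_1+\cdots+Y_m\le m\mu_*\}.$$
Fix $u>0$, and write $h^{-1}\log u+\Theta=i-1+\omega$ with $i$ an integer and $\omega\in(0,1]$. Then $\omega$ is uniform, and $I(u)=1$ exactly when $1\le i\le m$ and $\omega\le Y_i$. Given $\mathcal E$, the variables $Y_1,\ldots,Y_m$ are exchangeable and independent of $\Theta$. Therefore
$$P\{I(u)=1\mid\mathcal E\}\le E(Y_1\mid\mathcal E)\le\mu_*.$$
For each $\mu\in[\mu_*,\zeta)$ we can thus choose the $c_s$ so that $E(X_s\mid\mathcal E)=\mu$ for all $s$. We give an arm with mean $\mu$ the conditional law of $X$ given $\mathcal E$.

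*The probability of $\mathcal E$.* We have $Y_i=U_i+\frac h2U_i(1-U_i)+O(h^2)$. By (7.8), $EY_i-\mu_*\sim2d$ and $\operatorname{Var}Y_i\sim\sigma^2$.

We use Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2). If $\Sigma$ is a sum of independent centered variables bounded by 1, with $\operatorname{Var}\Sigma=s^2$, and if $x/s\to\infty$ and $x/s^2\to0$, then
$$P(\Sigma>x)\ge\exp\{-[1+o(1)]x^2/(2s^2)\}.$$
This applies to $\Sigma=\sum_{i\le m}(EY_i-Y_i)$ with $x\sim2md$, because $d\to0$ and $md^2\to\infty$. It gives
$$P(\mathcal E)\ge\exp\Big\{-[1+o(1)]\frac{d\log n}{\zeta}\Big\}=(\log n)^{-(1-\epsilon)\beta+o(1)}.$$
By (A1), $G(\zeta)=(\log n)^{-\beta+o(1)}$. Hence $G(\zeta)/P(\mathcal E)\to0$.

*Conclusion.* Given a plan $q$, let $b=-\min_xZ(q,x)$. The minimum is attained by compactness and (7.2), and the sequence of ones shows that $b\ge1-\zeta$. Since $Z+b\ge0$, (7.9) gives $E[Z(q,X)\mid\mathcal E]\le(b+2)/P(\mathcal E)$.

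Plant a minimizing sequence with weight $\delta_0$. Then for large $n$,
$$E_FZ(q,X)\le(b+2)\frac{G(\zeta)}{P(\mathcal E)}-\delta_0G(B)\,b\le-\tfrac12\delta_0G(B)(1-\zeta).$$
Lemma 1 completes the proof. ∎

### 7.2 Proof of Theorem 2

Let $Z_t=\zeta t-S_t$ and $D(m)=EZ_{\tau\wedge m}$. Let $K$ be the number of arms played. Let $N_k$ be the number of trials left when arm $k$ is reached, with $N_k=0$ for $k>K$. Since $N_k$ is independent of arm $k$ and its threshold,
$$R_n=n(\zeta-\mu_*)-\sum_kED(N_k),\qquad EK\le1/P(\tau\ge N). \tag{7.10}$$
The second relation holds because each arm that is reached is the last with probability at least $P(\tau\ge N)$. For the geometric horizon, $N_k$ given $N_k\ge1$ is distributed as $N$, so
$$R_n=n(\zeta-\mu_*)-EK\cdot ED(N). \tag{7.11}$$

The first inequality of the next lemma is the maximal ergodic theorem; see Kallenberg (1999) for the related ballot theorems. The second gives the sharp constant.

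**Lemma 4.** *Let $(X_t)$ be stationary in $[0,1]$ with mean $\mu$. For SMT, $P(\tau=\infty)\ge(1-\mu/\zeta)^+$. For the geometric horizon,*
$$E(Z_N;\tau=\infty)\ge n\zeta^{-1}\{(\zeta-\mu)^+\}^2.$$

*Proof.* Let $M_t=\inf_{s\ge t}Z_s$ and $a_t=(M_t-Z_{t-1})^+$. The sequence $(a_t)$ is stationary, $0\le a_t\le\zeta$, and $a_1>0$ implies $\tau=\infty$. If $M_0$ is finite, then $a_t=M_t-M_{t-1}$, because $M_{t-1}=\min(Z_{t-1},M_t)$.

By the ergodic theorem $Z_t/t$ converges to a limit $\Lambda$ with $E\Lambda=\zeta-\mu$. On $\{\Lambda>0\}$ we have $M_t/t\to\Lambda$, so $t^{-1}(a_1+\cdots+a_t)\to\Lambda$. Fatou's lemma gives
$$Ea_1\ge E\Lambda^+\ge(\zeta-\mu)^+.$$
The first claim follows from $\mathbf 1\{\tau=\infty\}\ge a_1/\zeta$.

On $\{\tau=\infty\}$ we have $M_0=0$, and so $Z_t\ge a_1+\cdots+a_t$. Thus
$$\zeta E(Z_N;\tau=\infty)\ge\sum_t\pi_tE(a_1a_t)=n(Ea_1)^2+\sum_t\pi_t\operatorname{Cov}(a_1,a_t).$$
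The last sum is the integral of $\operatorname{Re}\{1-(1-1/n)e^{i\omega}\}^{-1}>0$ against the spectral measure of $(a_t)$. It is therefore nonnegative. ∎

**Lemma 5.** *For HT with either threshold distribution, let $\Phi(x)=\int_x^\infty\phi$. For every loss sequence $X$ and every $m$,*
$$E(Z_{\tau\wedge m}\mid X)\ge\zeta m\,\Phi(V_m)-1-\eta.$$
*For every model in $\mathcal A$, $E(V_m\mid\mu)\le(\mu/\zeta)\log(1+\zeta m/\eta)$.*

*Proof.* We have $P(\tau>t\mid X)=\phi(V_t)$. Both distributions satisfy $\Phi\le\phi$, since $\Phi=\phi$ in the exponential case and $\Phi=\phi^2$ in the uniform case.

The loss on play $\tau$ is at most 1. The conditional mean of the other losses up to play $\tau\wedge m$ is
$$\begin{aligned}\sum_{t=1}^mX_t\phi(V_t)&=\sum_{t=1}^m(\eta+\zeta t)(V_t-V_{t-1})\phi(V_t)\\&\le\sum_{t=1}^m(\eta+\zeta t)\{\Phi(V_{t-1})-\Phi(V_t)\}\\&=\eta+\zeta\sum_{t=1}^m\Phi(V_{t-1})-(\eta+\zeta m)\Phi(V_m).\end{aligned}$$
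The first claim follows from $\sum_{t\le m}\Phi(V_{t-1})\le\sum_{t\le m}\phi(V_{t-1})=E(\tau\wedge m\mid X)$. The second follows by comparing $\sum_{t\le m}(\eta+\zeta t)^{-1}$ with an integral. ∎

**Proof of Theorem 2(a).** For SMT, $Z_{\tau\wedge m}\ge-1$ always. For the geometric horizon, Lemma 4 applied given $\mu$ shows that $ED(N)\ge nw(\xi_n)-1=0$. The claim follows from (7.11).

For the fixed horizon, (7.10) gives $R_n\le n(\xi_n-\mu_*)+EK$. By Lemma 4,
$$EK\le\frac{\xi_n}{E(\xi_n-\mu)^+}\le\frac{\xi_n-\mu_*}{w(\xi_n)}=n(\xi_n-\mu_*).\qquad∎$$

**Proof of Theorem 2(b).** Let $\zeta=\chi_n$ and $H=\log(1+\zeta n/\eta)\sim\frac\beta{\beta+1}\log n$. The function $\phi$ is convex and nonincreasing, and the logarithm is concave. Jensen's inequality and Lemma 5 therefore give, for either horizon,
$$P(\tau\ge N\mid\mu)\ge E[\phi(V_N)\mid\mu]\ge\phi(\mu H/\zeta).$$
For the chosen threshold, $\int_0^\infty\phi(x)x^{\beta-1}dx=\kappa_\beta$. Substitute $\mu=x\zeta/H$ and use Fatou's lemma and (5.2) to obtain
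$$nE[\zeta\phi(\mu H/\zeta)-\mu]^+\ge[1+o(1)]\,\alpha\kappa_\beta n\zeta^{\beta+1}H^{-\beta}=1+o(1). \tag{7.12}$$
In particular $EK\le[1+o(1)]n\zeta$. The bound for the fixed horizon follows from (7.10) and $D(m)\ge-1-\eta$.

For the geometric horizon, $E(\tau\wedge N\mid\mu)=nP(\tau\ge N\mid\mu)$ and $E(S_{\tau\wedge N}\mid\mu)\le n\mu$. So $E(Z_{\tau\wedge N}\mid\mu)$ is at least $n[\zeta\phi(\mu H/\zeta)-\mu]$. By Lemma 5 it is also at least $-1-\eta$. Hence
$$ED(N)\ge nE[\zeta\phi(\mu H/\zeta)-\mu]^+-1-\eta\ge-o(1),$$
by (7.12), and (7.11) gives the claim. ∎

**Proof of Theorem 2(c).** By Lemma 5 and Jensen's inequality,
$$D(m)\ge\zeta m\,E(1+\zeta m/\eta)^{-\mu/\zeta}-2.$$
Restrict the expectation to $\mu\le\mu_*+\epsilon\Delta_n/2$. For large $n$ and all $m\ge n/\log n$,
$$D(m)+2\ge\tfrac\eta2\,G(\mu_*+\epsilon\Delta_n/2)\,(\zeta m)^{(1+\epsilon/2)\Delta_n/\zeta}\ge(\log n)^{\beta\epsilon/2+o(1)}.$$
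Thus $D(m)\ge0$ for these $m$. At most $n/\log n$ arms have $0<N_k<n/\log n$, and each of them has $D(N_k)\ge-2$. By (7.10),
$$R_n\le(1+\epsilon)n\Delta_n+2n/\log n,$$
and the last term is $o(n\Delta_n)$. ∎

### 7.3 Proof of Theorem 3

Condition on all loss sequences and on the thresholds of the arms before $k$. If arm $k$ is reached, its expected loss exceeds $k/M$ times its expected number of plays by at most 2. This holds by Lemma 5 for HT, and by definition for SMT. Since no target used exceeds $K/M$,
$$R_n+n\mu_*\le(n/M+2)\,EK. \tag{7.13}$$

(a) Let $1\le k\le n$, and let $j$ be the arm with the smallest mean among $k/2\le j\le k$. The event $K>k$ requires arm $j$ to be discarded within $n$ plays. Given all the means, this has probability at most $2L\mu_j/k$. Here $L=n$ for SMT, by Lemma 4, and $L=n\log(1+n)$ for HT, by Lemma 5 and $1-e^{-x}\le x$.

By (A1), $G(x)\ge cx^\beta$ on $[0,1]$ for some $c>0$. Hence
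$$E\mu_j\le\int_0^1e^{-ckx^\beta/2}dx=O(k^{-1/\beta}).$$
It follows that
$$EK\le1+\sum_{k\ge1}\min\{1,O(Lk^{-1-1/\beta})\}=O(L^{\beta/(\beta+1)}),$$
and (7.13) gives the claim.

(b) Fix $\epsilon>0$ and let $z=\mu_*+2\epsilon$. Since $V_n$ decreases as the target increases, each arm $k\ge zM$ survives $n$ plays with probability at least
$$G(\mu_*+\epsilon)(1+zn)^{-(\mu_*+\epsilon)/z},$$
by Lemma 5 and Jensen's inequality. The arms are independent, so $EK\le zM+1+O(n^{1-\epsilon/z})$. By (7.13), $R_n\le2\epsilon n+o(n)$ uniformly over $\mathcal A$. Let $\epsilon\to0$. ∎

### 7.4 Two comparisons

Assume (A1) and $\mu_*=0$.

**The i.i.d. Bernoulli problem with geometric horizon.** For the lower bound let $\zeta=(1-\epsilon)\zeta_n$. An arm with $\mu<\zeta$ has
$$E[Z(q,X)\mid\mu]=(\zeta-\mu)\sum_tE(q_t\mid\mu)\le(\zeta-\mu)\{j+n(q_j^0+j\zeta)\}.$$
These arms contribute at most $(1-\epsilon)q_j^0+o(1)$. Lemmas 2 and 1(i) give $R_n\ge(1-\epsilon)n\zeta_n$.

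For the upper bound let $\zeta=\zeta_n/(1-\epsilon)^2$. Discard an arm if it fails within its first $\epsilon/\zeta$ plays, or if $S_t>\zeta t+\log n$. Then
$$Z_{\tau\wedge N}\ge-1-(\log n)\mathbf 1\{\tau>\epsilon/\zeta\},\qquad P(\tau>\epsilon/\zeta)=O(\zeta^\beta).$$
For $\mu\le(1-\epsilon)\zeta$ the process $e^{-\epsilon Z_t}$ is a supermartingale, so $P(\tau=\infty\mid\mu)\ge1-\epsilon-n^{-\epsilon}$. Applying Wald's identity to these arms gives
$$ED(N)\ge(1-\epsilon)^{-\beta}-1-o(1)>0.$$
By (7.11), $R_n\le n\zeta$. Hence the smallest regret is asymptotically $n\zeta_n$.

**Details for Example 3.** Fix $M>1$. Start from i.i.d. Bernoulli losses and plant the constant sequence $M\zeta_n$ with weight $\delta_0$. This model is stationary.

By Lemma 4, a planted arm has $\sup_t\bar X_t\le b_n\zeta_n\le\frac12$ with probability at least $1-M/b_n$. On this event $t\hat\sigma_t^2\ge S_t/2$, so (3.2) requires $S_t>c_n^2/2$. By Markov's inequality, for each fixed $A$ a planted arm survives $A/\zeta_n$ plays with probability tending to one.

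It follows that $EK=O(n\zeta_n/A)$. The probability that CBT ever meets an arm with $\mu<M\zeta_n$ is at most $EK\cdot G(M\zeta_n)=O(M^\beta/A)$. Every other arm has loss rate at least $M\zeta_n$. Letting $A\to\infty$ gives $\liminf R_n/(n\zeta_n)\ge M$, and $M$ is arbitrary.
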